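# Distributed Simulation of Lüders Instruments with Quantum Side Information: Finite Groups and the Entanglement Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters (Txs) that cannot communicate hold registers with distinguished bases. A receiver (Rx) with quantum side information wants a function $f(a,b)$ of the basis labels, and all coherence within the level sets of $f$ must survive. We study the entanglement that the Txs need to simulate this Lüders instrument on an IID state. For every full-rank state, a finite rate suffices if and only if $f(a,b)$ is, up to relabeling, a product $\alpha(a)\beta(b)$ in a finite group. We deduce that finiteness is undecidable, and that some instruments have infinite cost although one copy can be simulated to any accuracy. For full-rank states that are diagonal in the two bases, with Tx–Rx resources unrestricted, we find the cost of every $f$ in single-letter form. For a nonabelian group product, this cost stays bounded away from zero however small the entropy of the outcome. For finite-field addition on the same states, we find the entire rate region, which coset codes achieve.

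## I. Introduction

Winter's measurement compression theorem [1] quantifies the communication needed to convey the outcome of a measurement. It has been extended to receivers with quantum side information (QSI) [2] and to distributed measurements [3]. Bernard and Padakandla [4], [5] also require the post-measurement state to be preserved. They derive inner bounds for *separable* instruments, that is, local instruments followed by classical post-processing. When the outcome is a finite-field sum, they use coset codes in the manner of Körner and Marton [6].

A separable instrument that computes $f(a,b)$ by measuring $a$ and $b$ destroys the coherence between pairs with the same value of $f$. The *Lüders instrument* of $f$ keeps it. For the binary sum, it turns $|+\rangle|+\rangle$ into a Bell state, so it is not separable. We therefore let the Txs share entanglement and ask: *for which functions does a finite rate of entanglement suffice, and what is the least rate?*

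For every full-rank state, a finite rate suffices exactly when $f$ is a product in a finite group (Theorem 2). Thus the algebraic structure that improves rates in [4] is here necessary for any finite rate. For full-rank states that are diagonal in the measured bases, with unrestricted Tx–Rx resources, we find the least rate for every $f$ (Theorem 1). For multiplication in a finite group $G$, it is

$$\sum_{\pi\in\widehat G}\frac{d_\pi^2}{|G|}\log d_\pi$$

plus a nonnegative conditional entropy, where $d_\pi$ is the dimension of the irreducible representation $\pi$. As the outcome becomes deterministic, the cost tends to $0$ for $\mathbb Z_6$ and to $2/3$ of an ebit for $S_3$. On the same states, coset codes are optimal for finite-field addition in all three rates at once (Theorem 3). For other states, we prove the formula only as an upper bound.

We now discuss prior work. Aharonov, Albert and Vaidman [7] measured sums and modular sums using entanglement. Beckman, Gottesman, Nielsen and Preskill [8] showed that a measurement can respect causality and still be impossible with local operations and entanglement. Younis [9] obtains a group-based structure for localizable *rank-one* ideal measurements, conjectured by Akibue and Miyazaki. Exact implementation with finite entanglement is studied in [10], [11]. These works concern a single use.

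Approximate group representations yield entanglement lower bounds for nonlocal games [12]. Musat and Rørdam [13] found Schur channels that finite tracial ancillas approximate but never realize. Douglas and Mghirbi [14] use amenable groups to bound the memory of one device that applies a channel repeatedly. These results do not give a rate for two parties who code jointly over many copies. The closest classical result is the optimality of Körner–Marton coding for *secure* modulo-two addition [15], of which Theorem 3 is a quantum counterpart.

Finally, we comment on tools. Achievability combines quantum covering with Uhlmann's theorem. The main new step is the converse. Using Witsenhausen's tensorization argument [17], we extract from an arbitrary block code an approximate group representation for each coordinate. We then let the code act on its own entangled state many times in succession. This drives a random walk in every coordinate at once, and the entropies of these walks add.

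## II. Preliminaries and Problem Statements

### A. Notations

We follow [18] and use its standard tools: Uhlmann's theorem, gentle measurement, strong subadditivity and Alicki–Fannes continuity. Physical systems are finite-dimensional and logarithms are to base 2. Boldface denotes strings of length $n$, on which functions act letterwise.

We identify a bipartite vector $\sum e_{ij}|i\rangle|j\rangle$ with the matrix $e$. Then $\langle e,e'\rangle=\operatorname{tr}e^\dagger e'$, and $U\otimes V^T$ acts as $e\mapsto UeV$. For a $d\times d$ unitary $u$, we write $|u\rangle\!\rangle$ for the maximally entangled vector $u/\sqrt d$.

### B. Lüders Instrument Simulation : Objects and Problem Statements

Tx $i$ holds $A_i$, which has an orthonormal basis indexed by a finite set $\mathcal W_i$. The Rx holds $C$. Their state $\rho^{A_1A_2C}$ has a purification $\varphi$ with inaccessible reference $X$. We write $w=(a,b)\in\mathcal W=\mathcal W_1\times\mathcal W_2$. We call $\rho$ *diagonal* if

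$$\rho=\sum_w p(w)|w\rangle\langle w|\otimes\rho_w^C .$$

Such a state has full rank when every $p(w)$ is positive and every $\rho_w$ is invertible. Trivial $C$ is allowed.

**Definition 1.** For a surjection $f:\mathcal W\to\mathcal Y$, let $\Pi_y=\sum_{f(w)=y}|w\rangle\langle w|$. The *Lüders instrument* of $f$ is $\mathcal J_y(\cdot)=\Pi_y(\cdot)\Pi_y$, with outputs $B_i\cong A_i$. We call $f$ a *finite group table* if there are a finite group $G$ and maps $\alpha:\mathcal W_1\to G$, $\beta:\mathcal W_2\to G$ such that

$$f(a,b)=f(a',b')\iff\alpha(a)\beta(b)=\alpha(a')\beta(b').$$

The target state and its marginal on $XB_1B_2$ are

$$\mathcal T=\sum_y\Pi_y\varphi\Pi_y\otimes|y\rangle\langle y|,\qquad \varpi=\sum_y\operatorname{Tr}_C[\Pi_y\varphi\Pi_y].$$

**Definition 2.** In an $n$-letter protocol of cost $(R_1,R_2,E)$, the Txs share a pure state on $E_1E_2=\mathbb C^D\otimes\mathbb C^D$ with $\log D\le nE$. Each Tx may also share a separate, arbitrary state with the Rx, and all three parties may share randomness. A protocol that uses neither of these free resources is *plain*.

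Tx $i$ applies an instrument, keeps $B_i^n$ and sends the Rx one of at most $2^{nR_i}$ classical messages. The Rx applies an instrument that returns $C^n$ and outputs $\mathbf y$. A cost is *achievable* if the trace distance between the resulting state and $\mathcal T^{\otimes n}$ can be made to vanish as $n\to\infty$. The *entanglement cost* $E^*(f,\rho)$ is the infimum of $E$ over achievable triples, with $\inf\emptyset=\infty$.

Part of the outcome may be available locally. Whenever $f(a,b)=f(a',b')$, declare $a\sim a'$ and $b\sim b'$. Let $\ell_1(a)$ and $\ell_2(b)$ be the classes of the equivalence relations so generated. We call $\ell(w)=(\ell_1(a),\ell_2(b))$ the *block* of $w$. It is a function of $f(w)$.

## III. Multi-Party Lüders Instrument Simulation

We begin with the single-letter objects from which our codes are built.

**Definition 3.** A *test channel* for $f$ consists of a positive distribution $\nu$ on a finite set and, for each $j$ in that set, maps $u_j:\mathcal W_1\to U(d_j)$ and $v_j:\mathcal W_2\to U(d_j)$. With $|q_{j,w}\rangle=|u_j(a)v_j(b)\rangle\!\rangle$, we require

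$$\sum_j\nu(j)\langle q_{j,w'}|q_{j,w}\rangle=\mathbf 1\{f(w)=f(w')\}\quad\text{whenever }\ell(w)=\ell(w').\tag{1}$$

Its *cost* is $\sum_j\nu(j)\log d_j+H(Y|JLQC)_\sigma$, where

$$\sigma^{JLYQC}=\sum_{j,w}\nu(j)\,|j,\ell(w),f(w)\rangle\langle j,\ell(w),f(w)|\otimes|q_{j,w}\rangle\langle q_{j,w}|\otimes\langle w|\rho|w\rangle .$$

Let $F(f,\rho)\in[0,\infty]$ be the infimum of these costs.

By (1), each $|q_{j,w}\rangle$ depends on $w$ only through $f(w)$. Hence

$$H(Y|JLQC)=H(YC)-H(LQC|J)=H(YC|L)-H(QC|LJ).\tag{2}$$

### A. Simulation of an Arbitrary Function : The Entanglement Cost

**Theorem 1.** *For every $f$ and $\rho$, we have $E^*(f,\rho)\le F(f,\rho)$. If $\rho$ is diagonal and has full rank, then $E^*(f,\rho)=F(f,\rho)$.*

The converse rests on a statement that does not involve the Rx. Fix one representative of each class in $\mathcal W_1$ and in $\mathcal W_2$.

**Proposition 1.** *Let $\rho$ be diagonal and of full rank, and let $E<\infty$. Suppose that, along some sequence $n\to\infty$, local channels assisted by a pure state of Schmidt rank at most $2^{nE}$ produce a state on $X^nB_1^nB_2^n$ within $o(1)$ of $\varpi^{\otimes n}$. Then some test channel has cost at most $E$. It can be chosen so that, for each $j$, the matrices $u_j(a),v_j(b)$ together act irreducibly and equal $I$ at the representatives.*

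**Proof of Theorem 1.**

*The encoder instruments.* Fix a test channel and $\delta>0$, and set

$$\varpi_j=\sum_{\ell(w)=\ell(w')}\langle q_{j,w'}|q_{j,w}\rangle\operatorname{Tr}_C\big[\,|w\rangle\langle w|\varphi|w'\rangle\langle w'|\,\big].$$

By (1), $\sum_j\nu(j)\varpi_j=\varpi$. Purifying each diagonal block gives $H(\varpi)=H(YC)$ and $H(\varpi_j)=H(LQC|J=j)$. By (2), this ensemble has Holevo information $\chi=H(Y|JLQC)$.

Draw $K=\lceil2^{n(\chi+\delta)}\rceil$ independent codewords $\mathbf j(k)\sim\nu^{\otimes n}$. By the quantum covering lemma [18, Ch. 17],

$$\mathbb E\Big\|\frac1K\sum_k\bigotimes_t\varpi_{j_t(k)}-\varpi^{\otimes n}\Big\|_1\to0.\tag{3}$$

Put $d(k)=\prod_td_{j_t(k)}$. A vanishing expected fraction of the codewords has $\log d(k)>n(\sum_j\nu(j)\log d_j+\delta)$. Delete these and fix a code, whose size we again call $K$, for which the norm in (3) vanishes.

The Txs share $K^{-1/2}\sum_k|k\rangle|k\rangle|I_{d(k)}\rangle\!\rangle$. The rate of this state is at most the cost plus $2\delta+o(1)$. Controlled on $k$ and on their inputs, the Txs apply $\bigotimes_tu_{j_t(k)}(a_t)$ and $\bigotimes_tv_{j_t(k)}(b_t)^T$ to their shares. They write $\ell_1(\mathbf a)$ and $\ell_2(\mathbf b)$ into fresh registers. They then teleport everything except $B_1^nB_2^n$ to the Rx, which takes finite rates.

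*The decoder.* The state of $X^nB_1^nB_2^n$ is now the average in (3), and the Rx holds its entire purification. By Uhlmann's theorem, the Rx can bring the global state within $o(1)$ of $\sum_{\mathbf y}\Pi_{\mathbf y}|\varphi\rangle^{\otimes n}|\mathbf y\rangle$. Measuring $\mathbf y$ completes the simulation.

*Converse.* We first remove the shared randomness. The target is $\sum p(\mathbf y)\varphi_{\mathbf y}\otimes|\mathbf y\rangle\langle\mathbf y|$, with each $\varphi_{\mathbf y}$ pure. Fix a value of the randomness for which the output lies in the support of the target with probability $1-o(1)$. By gentle measurement, the output is within $o(1)$ of $\sum p'(\mathbf y)\varphi_{\mathbf y}\otimes|\mathbf y\rangle\langle\mathbf y|$ for some $p'$.

Since $\rho$ is diagonal, the reference holds a copy of $\mathbf w$, whose law the protocol cannot change. Thus $\|p'-p\|_1\to0$, and the error still vanishes. Discarding the Rx's systems turns the Tx–Rx states into local ancillas, so Proposition 1 applies. ∎

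**Proof of Proposition 1.**

*Preliminaries.* Write $|\varphi\rangle=\sum_w\sqrt{p(w)}\,|w\rangle_{X_1}|w\rangle_{A_1A_2}|\zeta_w\rangle_{X_0C}$, where $\zeta_w$ purifies $\rho_w$. On the subspace where $B_1B_2$ agrees with $X_1$, we merge the two copies of $w$. Let $P$ consist of the merged register and $X_0$. Then

$$\varpi^P=\sum_{f(w)=f(w')}\sqrt{p(w)p(w')}\,|w\rangle\langle w'|\otimes\operatorname{Tr}_C|\zeta_w\rangle\langle\zeta_{w'}|.\tag{4}$$

In its Schmidt bases, the shared state is a $D\times D$ matrix $s\ge0$ with $\|s\|_2=1$ and $\log D\le nE$.

For random matrices or scalars depending on $n$, write $A\approx B$ if $\mathbb E\|A-B\|_2^2\to0$. Let $\mathcal A$ consist of the sequences of random $D\times D$ matrices that are uniformly bounded in operator norm and satisfy $As\approx sA$. This is a $*$-algebra. For $A,B\in\mathcal A$, write $A\equiv B$ if $As\approx Bs$. Moving factors past $s$ shows that $\equiv$ respects products and adjoints, and that $\langle s,ABs\rangle\approx\langle s,BAs\rangle$.

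Let $\Gamma$ be the free group on symbols $\mathsf u_a,\mathsf v_b$, where the symbols of the representatives are set to $1$. For $w,\bar w$ in the same block, put

$$h(w,\bar w)=\mathsf u_{\bar a}^{-1}\mathsf u_a\mathsf v_b\mathsf v_{\bar b}^{-1}.$$

Let $\mathbf w\sim p^{\otimes n}$, and let $\bar{\mathbf w}$ be a conditionally independent copy given $\ell(\mathbf w)$. Let $t\in[n]$ be uniform and independent of all strings. The next lemma is proved in Appendix B.

**Lemma 1 (Rigidity).** *Dilate the local channels, with sufficiently enlarged environments $K_1,K_2$. There are isometries $U_{\mathbf a},V_{\mathbf b}^\dagger$ with domain $\mathbb C^D$, unitaries $Z=Z(\mathbf w,\bar{\mathbf w})\in U(D)$, and homomorphisms $g_t:\Gamma\to U(D)$ with the following properties, where $e_{\mathbf w}=U_{\mathbf a}sV_{\mathbf b}$.*

- *(a) The dilated output is within $o(1)$ of $\sum\sqrt{p(\mathbf w)}\,|\mathbf w\rangle|\zeta_{\mathbf w}\rangle\otimes e_{\mathbf w}$.*
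- *(b) Up to $\approx$, the matrix $U_{\mathbf a}sU_{\mathbf a}^\dagger$ is a function of $\ell_1(\mathbf a)$, and $V_{\mathbf b}^\dagger sV_{\mathbf b}$ is a function of $\ell_2(\mathbf b)$.*
- *(c) $Z\in\mathcal A$ and $U_{\bar{\mathbf a}}ZsV_{\bar{\mathbf b}}\approx e_{\mathbf w}$.*
- *(d) $g_t(\kappa)\in\mathcal A$ for each $\kappa\in\Gamma$, and $g_t(\mathsf u_a\mathsf v_b)\equiv g_t(\mathsf u_{a'}\mathsf v_{b'})$ whenever $f(a,b)=f(a',b')$.*
- *(e) Let $Z^\circ$ be $Z$ evaluated with $w_t$ replaced by $\bar w_t$. Then $Z^\circ\in\mathcal A$ and $Z\equiv g_t(h(w_t,\bar w_t))Z^\circ$. Moreover, $Z^\circ g_t(\kappa)\equiv g_t(\kappa)Z^\circ$ for each $\kappa$.*

*(i) A probe.* Consider the following channel from $E_1$ to $P^n\Lambda^n$. It draws $\bar{\mathbf w}$, stores it in $\Lambda^n$, and prepares $\sum_{\mathbf w}\sqrt{p(\mathbf w|\ell(\bar{\mathbf w}))}\,|\mathbf w\rangle|\zeta_{\mathbf w}\rangle$. It applies $Z(\mathbf w,\bar{\mathbf w})$ to $E_1$, controlled on $\mathbf w$, and discards $E_1C^n$.

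Let $\bar\varpi^{P\Lambda}$ be obtained from $\varpi$ by measuring $L$ and drawing $\bar w\sim p(\cdot|L)$. The isometries in (c) do not affect $P^n\Lambda^n$. By (a) and (c), the probe therefore maps any input within $o(1)$ of $s^2$ to within $o(1)$ of $\bar\varpi^{\otimes n}$. Its output then satisfies

$$H(P^n|\Lambda^n)=nH_0+o(n),\qquad H_0=H(YC|L).\tag{5}$$

*(ii) The limiting representation.* Pass to a subsequence along which $\tau(\kappa)=\lim\mathbb E\langle s,g_t(\kappa)s\rangle$ exists for all $\kappa\in\Gamma$. Then $\tau$ is positive definite and conjugation invariant. Let $\mathcal H$ be the Hilbert space spanned by vectors $|\kappa\rangle$ with $\langle\kappa'|\kappa\rangle=\tau(\kappa'^{-1}\kappa)$. The group $\Gamma$ acts on it from the left and from the right.

We use the central decomposition of a finite von Neumann algebra [19]. It gives $\mathcal H=\int^\oplus\mathcal H_\omega\,d\nu(\omega)$ for a probability measure $\nu$, with each $|\kappa\rangle$ of norm one in almost every fiber. The two actions together generate $\int^\oplus\mathcal B(\mathcal H_\omega)\,d\nu$. The algebra generated by either one contains $L^\infty(\nu)$. Almost every fiber is of one of two kinds:

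- $\mathcal H_\omega=\mathbb C^{d_\omega}\otimes\mathbb C^{d_\omega}$ and $|\kappa\rangle=|\pi_\omega(\kappa)\rangle\!\rangle$, for an irreducible representation $\pi_\omega$.
- The left action generates a II$_1$ factor, and so has no nonzero finite-dimensional subrepresentation. We then set $d_\omega=\infty$.

Let $Q$ denote the fiber system. Let $\theta(\omega)$ be $H(QC|L)$ when $w\sim p$, $Q$ is in the state $|\mathsf u_a\mathsf v_b\rangle$ and $C$ is in the state $\rho_w$. This function is bounded by $\log(|\mathcal W|\dim C)$.

Suppose that a random unitary $\widetilde Z\in\mathcal A$ satisfies $\widetilde Z\equiv g_t(\eta)Z'$. Here $\eta$ is a random element of a fixed finite subset of $\Gamma$, and $Z'\in\mathcal A$ is a unitary that commutes with each $g_t(\kappa)$ up to $\equiv$. Then

$$\langle\widetilde Zs,\;g_t(\kappa)\widetilde Zs\,g_t(\kappa')\rangle\approx\langle s,\;g_t(\eta^{-1}\kappa\eta\kappa')s\rangle.\tag{6}$$

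Below, $\eta$ is a function of the letters in position $t$, and these letters are independent of $t$. Conditioned on them, the expectation of (6) tends to $\langle\eta|\kappa\eta\kappa'\rangle$.

*(iii) Applying the code repeatedly.* Fix $m$. Let $Z^{(0)},\dots,Z^{(m)}$ be built from independent pairs $(\mathbf w^{(k)},\bar{\mathbf w}^{(k)})$. Put

$$\widetilde Z=Z^{(m)}\cdots Z^{(0)},\qquad h_t^{(k)}=h(w_t^{(k)},\bar w_t^{(k)}),\qquad\gamma_t=h_t^{(m)}\cdots h_t^{(1)}.$$

By (e), equation (6) holds with $\eta=\gamma_th_t^{(0)}$. Let $E_1E_2$ be in the mixture of the vectors $\widetilde Zs$. Then

$$2nE\ge H(E_1)+H(E_2)=H(E_1E_2)+I(E_1:E_2).\tag{7}$$

We bound the last two terms separately.

*(iv) The entropy term.* Adjoin $C^n$ in the state $\rho_{\mathbf w^{(0)}}$, and let $\Lambda^n$ hold $\bar{\mathbf w}^{(0)}$. Let $T_t$ hold the $t$-th letters of all strings with $k\ge1$. The $T_t$ are independent of one another and of $C^n\Lambda^n$.

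Given $T^n$, we can undo $Z^{(m)}\cdots Z^{(1)}$. Given also $\Lambda^n$, the system $E_1E_2C^n$ is then complementary to the output $P^n$ of the probe applied to $s$. By (5) and the chain rule,

$$\begin{aligned}H(E_1E_2)&\ge H(E_1E_2|C^n\Lambda^nT^n)+I(T^n:E_1E_2C^n\Lambda^n)\\&\ge nH_0-nH(C|L)-o(n)+\sum_tI(\gamma_t:E_1E_2C_t\Lambda_t).\end{aligned}$$

Let $\Gamma\times\Gamma$ act on $E_1E_2$ by $e\mapsto g_t(\kappa)eg_t(\kappa')^{-1}$. Restrict the state of $\gamma_t\Lambda_tC_tE_1E_2$ to this action and average over $t$. By (6), the result converges to the mixture of

$$|\gamma,\bar w\rangle\langle\gamma,\bar w|\otimes\rho_w\otimes|\gamma h(w,\bar w)\rangle\langle\gamma h(w,\bar w)|.$$

Let $\chi_m(\omega)\ge0$ be $I(\gamma:QC\Lambda)$ for this mixture in the fiber $\omega$. Lemma 3 of Appendix A, with $\mathfrak A=\ell^\infty(\mathcal W)\otimes\mathcal L(C)\otimes C^*(\Gamma\times\Gamma)$, gives

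$$\liminf\tfrac1nH(E_1E_2)\ge H_0-H(C|L)+\int\chi_m\,d\nu.\tag{8}$$

*(v) The mutual information term.* Since $\widetilde Zs\approx s\widetilde Z$, the marginal on $E_1$ is within $o(1)$ of $s^2$. Feed it to a fresh probe, whose registers we again call $P^n\Lambda^n$. Data processing, strong subadditivity and (5) give

$$I(E_1:E_2)\ge I(P^n:E_2|\Lambda^n)\ge nH_0-o(n)-\sum_tH(P_t|\Lambda_tE_2).$$

Consider the state of $P_t\Lambda_tE_2$. Tracing out the other $P$ registers forces the strings in the bra and the ket to agree off position $t$. The two therefore have the same factor $Z^\circ$ in (e). Apply (6) to $Z^\circ\widetilde Z$, with $\kappa=h(w',\bar w)^{-1}h(w,\bar w)$ for the entry $(w,w')$. It follows that the state, restricted to the right action and averaged over $t$, converges to the one induced by the vectors

$$\sum_w\sqrt{p(w|\ell(\bar w))}\,|w\rangle|\zeta_w\rangle|h(w,\bar w)\eta\rangle,\tag{9}$$

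where $\Lambda=\bar w$ and $\eta$ is random and independent of $\bar w$.

In each fiber, the $P$-marginal of (9) does not depend on $\eta$. Its entropy, averaged over $\bar w$, is $\theta(\omega)$. Apply Lemma 3 with $\mathfrak A=\ell^\infty(\mathcal W)\otimes C^*(\Gamma)$ and the subalgebra $\ell^\infty(\mathcal W)\otimes L^\infty(\nu)$. This gives

$$\liminf\tfrac1nI(E_1:E_2)\ge H_0-\int\theta\,d\nu.\tag{10}$$

By (i), the limiting state of $P\Lambda$ is also $\bar\varpi$. Since the $\rho_w$ are invertible, $\operatorname{Tr}_C|\zeta_w\rangle\langle\zeta_{w'}|\ne0$. Comparing (9) with (4), and using (d), we obtain

$$\langle\mathsf u_{a'}\mathsf v_{b'}|\mathsf u_a\mathsf v_b\rangle=\mathbf 1\{f(w)=f(w')\}\quad\text{whenever }\ell(w)=\ell(w').\tag{11}$$

*(vi) Letting $m\to\infty$.* On the Hilbert–Schmidt operators of $\mathcal H_\omega\otimes C$, let $\mathcal N$ be the average of conjugation by the left action of $h(w,\bar w)$. Let $\varrho_{\bar w}$ be the state of $QC$ given $\bar w$ in (iv) when $m=0$. Then

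$$\chi_m(\omega)=\mathbb E_{\bar w}\,H(\mathcal N^m\varrho_{\bar w})-\theta(\omega).$$

The support of $h(w,\bar w)$ contains $1$ and every generator of $\Gamma$. Thus $\mathcal N$ is a convex combination of the identity, with positive weight, and a contraction. The binomial expansion gives $\mathcal N^m(\mathrm{id}-\mathcal N)\to0$. By the mean ergodic theorem, $\mathcal N^m$ converges strongly to the projection onto its fixed points. By strict convexity of the norm, these are the operators that commute with the left action.

If $d_\omega=\infty$, no nonzero compact operator commutes with that action. Hence $\|\mathcal N^m\varrho_{\bar w}\|_2\to0$, and $\chi_m(\omega)\to\infty$.

If $d_\omega<\infty$, every $|\kappa\rangle$ is maximally entangled. Schur's lemma gives $\mathcal N^m\varrho_{\bar w}\to d_\omega^{-2}I\otimes\varrho_{\bar w}^C$, and so

$$\chi_m(\omega)\to2\log d_\omega+H(C|L)-\theta(\omega).$$

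Combining (7), (8), (10) and Fatou's lemma, we find that $d_\omega<\infty$ almost everywhere and

$$E\ge\int\big[\log d_\omega+H_0-\theta(\omega)\big]\,d\nu.\tag{12}$$

The mean of an integrable $\mathbb R^k$-valued function is a finite convex combination of its values on any set of full measure [20]. We may therefore replace $\nu$ by a finitely supported measure while preserving (11) and (12). Set $u_\omega(a)=\pi_\omega(\mathsf u_a)$ and $v_\omega(b)=\pi_\omega(\mathsf v_b)$. Then (11) is (1), and by (2) the right side of (12) is the cost. ∎

For a group product, the optimization can be solved.

**Corollary 1.** *Let $f(a,b)=ab$ on a finite group $G$, and let $\rho$ be diagonal and of full rank. Let $J$ take the value $\pi\in\widehat G$ with probability $d_\pi^2/|G|$, and let $Q$ be in the state $|\pi(Y)\rangle\!\rangle$. Then*

$$E^*(f,\rho)=\sum_{\pi\in\widehat G}\frac{d_\pi^2}{|G|}\log d_\pi+H(Y|JQC).$$

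*For abelian $G$, this equals $H(Y|C)$.*

**Proof.** There is one block. The choice $u_\pi=v_\pi=\pi$ satisfies (1) by character orthogonality, which gives the upper bound.

For the lower bound, take the test channel of Proposition 1 with $1\in G$ as both representatives. Since $u_j(a)v_j(b)$ depends only on $ab$, the map $u_j=v_j$ is an irreducible representation. Condition (1) gives $\sum_j\nu(j)\operatorname{tr}u_j(y)/d_j=\mathbf 1\{y=1\}$. Linear independence of characters then forces the total weight $d_\pi^2/|G|$ on each $\pi$. ∎

The group $S_3$ has dimensions $1,1,2$. Its cost on these states therefore lies between $2/3$ and $2/3+H(Y)$.

**Remark 1.** Higher-dimensional matrices can also lower the cost. On $\mathbb F_k$, with $k$ an odd prime, let $f(a,b)=*$ if $a=b$ and $f(a,b)=(a,b)$ otherwise. For the uniform source with trivial $C$, any test channel with all $d_j=1$ costs $H(Y)=(2-1/k)\log k$. The Weyl operators $u(a)=\mathsf X^a\mathsf Z^{a^2}$ and $v(b)=u(b)^\dagger$ satisfy (1) and cost only $\log k$.

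### B. Simulation at Finite Rates : General Full-Rank States

We now allow coherent and entangled states.

**Theorem 2.** *Let $\rho^{A_1A_2C}$ have full rank. Then $E^*(f,\rho)<\infty$ if and only if $f$ is a finite group table. In that case, a plain one-letter protocol implements the instrument exactly on all inputs.*

**Proof.**

*The protocol.* We use a coherent form of the private computation of group products [16], whose cyclic case is the measurement of [7]. The Txs share $|G|^{-1/2}\sum_r|r\rangle|r^{-1}\rangle$. They transform their shares into $m_1=\alpha(a)r$ and $m_2=r^{-1}\beta(b)$, measure them and send the results. The Kraus operator for $(m_1,m_2)$ is

$$|G|^{-1/2}\sum_{\alpha(a)\beta(b)=m_1m_2}|a,b\rangle\langle a,b|.\tag{13}$$

When nonzero, it equals $|G|^{-1/2}\Pi_y$ for the outcome $y$ determined by $m_1m_2$.

*Necessity.* Write $\rho=\lambda\rho_0+(1-\lambda)\rho_1$, where $\rho_0$ is maximally mixed and $\lambda>0$. The error criterion does not depend on the purification, so let the reference carry a flag for this decomposition. Measuring the $n$ flags selects a random set $S$ of positions in the state $\rho_0$. The average of the conditional errors vanishes. We can therefore fix $S$ with $|S|\ge\lambda n/2$ and vanishing conditional error.

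Discarding the outputs outside $S$ gives a simulation on $\rho_0^{\otimes|S|}$, with the copies of $\rho_1$ as an additional resource. Remove the shared randomness as in Theorem 1 and discard the Rx's systems. Give Tx 1 a purification of the copies of $\operatorname{Tr}_C\rho_1$. The Txs now share a pure state of Schmidt rank at most

$$2^{nE}|\mathcal W_2|^n\le2^{|S|E'},\qquad E'=2(E+\log|\mathcal W_2|)/\lambda.$$

By Proposition 1, a test channel exists.

Put $\alpha(a)=\bigoplus_ju_j(a)$ and $\beta(b)=\bigoplus_jv_j(b)$. By (1), two products $\alpha(a)\beta(b)$ in the same block agree exactly when the values of $f$ agree. Finitely generated linear groups are residually finite [21], so some finite quotient keeps all the distinct products distinct. Taking its direct product with two cyclic groups that record $\ell_1(a)$ and $\ell_2(b)$ separates the blocks as well. ∎

**Corollary 2.**

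1. *No algorithm decides, given $f$, whether $E^*(f,\rho)$ is finite for the maximally mixed state $\rho$.*
2. *There is an $f$ such that plain one-letter protocols approximate its Lüders instrument arbitrarily well in diamond norm, while $E^*(f,\rho)=\infty$ for every full-rank $\rho$.*

**Proof.** Take a finitely presented group $G$ and a word $z$. Call the generators and their inverses *letters*, and include the words $gg^{-1}$ among the relators. Let $\mathcal W_1=\mathcal W_2$ consist of the empty word $1$, the letters, and all prefixes of $z$ and of the relators. Call $f$ *compatible* if

$$f(x,1)=f(1,x),\quad f(x,g)=f(xg,1),\quad f(r,1)=f(1,1),\quad f(z,1)\ne f(1,1)$$

for all words $x$, letters $g$ and relators $r$ for which these expressions are defined.

Suppose that a compatible $f$ is a finite group table. We may normalize $\alpha(1)=\beta(1)=1$. Then $\alpha=\beta$ and $\alpha(xg)=\alpha(x)\alpha(g)$, so $\alpha$ defines a homomorphism from $G$ to a finite group in which $z$ survives. Conversely, any homomorphism $\phi$ with $\phi(z)\ne1$ gives the compatible function $f(x,x')=\phi(xx')$.

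Thus $z$ survives in a finite quotient if and only if some compatible $f$ is a finite group table. There are finitely many compatible functions up to relabeling, and they can be listed. Survival of a word in a finite quotient is undecidable [22], which proves the first claim.

For the second claim, let $G$ be a finitely presented solvable group that is not residually finite [23]. Choose $z\ne1$ that dies in every finite quotient, and let $f(x,x')=xx'\in G$. This $f$ is not a finite group table, so its cost is infinite by Theorem 2.

Since $G$ is amenable, for every $\epsilon>0$ some finite nonempty $N\subset G$ satisfies $|\bigcap_{a\in\mathcal W_1}aN|\ge(1-\epsilon)|N|$. Run the protocol of (13) with $r$ ranging over $N$. Whenever $m_1\in\bigcap_aaN$, the Kraus operator is $|N|^{-1/2}\Pi_{m_1m_2}$ or zero. The diamond-norm error is therefore at most $2\epsilon$. ∎

### C. Simulation via Coset Codes : The Rate Region

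We return to the finite-field sum studied in [4].

**Theorem 3.** *Let $f(a,b)=a+b$ on $\mathbb F_q$, and let $\rho$ be diagonal and of full rank. The closure of the set of achievable triples is*

$$\{(R_1,R_2,E):\ \min(R_1,R_2,E)\ge H(Y|C)\}.$$

*Plain protocols based on coset codes achieve its interior.*

**Proof.**

*Achievability.* A two-universal hash of $\mathbf y$ at any rate above $H(Y|C)$ lets $\mathbf y$ be decoded from the hash and $C^n$ with vanishing error [24]. Random linear maps are two-universal. Fix a good map $\mathsf H:\mathbb F_q^n\to\mathbb F_q^k$, with decoding POVMs $\{\Delta_{\mathbf y|x}\}_{\mathbf y}$ for each hash value $x$.

Run (13) with $G=\mathbb F_q^k$ and $\alpha=\beta=\mathsf H$. This implements the Lüders instrument of $\mathsf H\mathbf y$, with all three rates equal to $(k/n)\log q$. The Rx then applies the isometry $\sum_{\mathbf y}\sqrt{\Delta_{\mathbf y|x}}\otimes|\mathbf y\rangle$. If the measurement of $x$ is deferred, the result has overlap

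$$\sum_{\mathbf y}\langle\varphi|^{\otimes n}\big(\Pi_{\mathbf y}\otimes\sqrt{\Delta_{\mathbf y|\mathsf H\mathbf y}}\big)|\varphi\rangle^{\otimes n}$$

with $\sum_{\mathbf y}\Pi_{\mathbf y}|\varphi\rangle^{\otimes n}|\mathsf H\mathbf y\rangle|\mathbf y\rangle$. This overlap is at least the probability of correct decoding, so the simulation error vanishes.

*Converse.* Corollary 1 gives $E\ge H(Y|C)$. To bound $R_1$, remove the shared randomness and apply Lemma 1. Let $K_2$ include Tx 2's message and the Rx's half of the state shared with Tx 2. There is only one class, so by (b) the $K_2$-marginal of $e_{\mathbf w}$, which is the transpose of $(V_{\mathbf b}^\dagger sV_{\mathbf b})^2$, is asymptotically constant in mean trace norm.

Let $N_1$ be the Rx's half of the state shared with Tx 1. It is in product with $X^nC^nK_2$. Reading $Y^n$ from the reference, we obtain

$$H(Y^n|C^nK_2N_1)\ge nH(Y|C)-o(n).$$

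Conditioning also on Tx 1's classical message lowers this by at most $nR_1$. By Fano's inequality, what remains is $o(n)$. Hence $R_1\ge H(Y|C)$, and the bound on $R_2$ follows by symmetry. ∎

## Appendix A: Useful Results

The first lemma is the subspace form of the tensorization of maximal correlation [17].

**Lemma 2.** *Let $\mathcal S_1,\mathcal S_2$ be subspaces of a finite-dimensional Hilbert space. There is a constant $c$ such that, for every $n$, every Hilbert space $K$ and every $v\in\mathcal S_1^{\otimes n}\otimes K$,*

$$\operatorname{dist}\big(v,(\mathcal S_1\cap\mathcal S_2)^{\otimes n}\otimes K\big)\le c\operatorname{dist}\big(v,\mathcal S_2^{\otimes n}\otimes K\big).$$

**Proof.** Let $P_i$ project onto $\mathcal S_i$. The positive operator $P_1P_2P_1$ is the identity on $\mathcal S_1\cap\mathcal S_2$ and has norm $\mu<1$ on the orthogonal complement. Its $n$-th tensor power is the identity on $(\mathcal S_1\cap\mathcal S_2)^{\otimes n}$ and has norm at most $\mu$ on the complement. Thus $c=(1-\mu)^{-1/2}$ works. ∎

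For a finite-dimensional system $P$, a unital C\*-algebra $\mathfrak A$ and a state $\varrho$ on $\mathcal L(P)\otimes\mathfrak A$, define

$$H(P|\mathfrak A)_\varrho=\log|P|-\mathsf D\big(\varrho\,\big\|\,|P|^{-1}\operatorname{tr}\otimes\varrho|_{\mathfrak A}\big),$$

where $\mathsf D$ is Araki's relative entropy. We use the following properties [25, Ch. 5]. The relative entropy is jointly convex and weak\* lower semicontinuous. It does not increase under composition with a unital $*$-homomorphism. For normal states on $\pi(\mathfrak A)''$, it is unchanged by composition with the representation $\pi$. On $\int^\oplus\mathcal B(\mathcal H_\omega)\,d\nu$, it is the integral of the usual trace formula over the fibers.

**Lemma 3.** *For $t\in[n]$, let $\varrho_{n,t}$ be a state on $PN_{n,t}$, and let $\pi_{n,t}$ be a unital representation of $\mathfrak A$ on $N_{n,t}$. Suppose that*

$$\frac1n\sum_t\varrho_{n,t}\circ(\mathrm{id}\otimes\pi_{n,t})\to\varrho\circ(\mathrm{id}\otimes\pi)$$

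*pointwise, where $\varrho$ is a normal state on $\mathcal L(P)\otimes\pi(\mathfrak A)''$. Then, for every unital von Neumann subalgebra $\mathfrak N\subseteq\pi(\mathfrak A)''$,*

$$\limsup\frac1n\sum_tH(P|N_{n,t})\le H(P|\mathfrak N)_\varrho.$$

**Proof.** Apply, in order, monotonicity under $\pi_{n,t}$, joint convexity over $t$, lower semicontinuity, invariance under $\pi$, and monotonicity under restriction to $\mathfrak N$. ∎

We also use the Araki–Yamagami inequality [26]: with $|A|=(A^\dagger A)^{1/2}$,

$$\big\||A|-|B|\big\|_2\le\sqrt2\,\|A-B\|_2.\tag{14}$$

## Appendix B: Rigidity for Theorem 1

We prove Lemma 1. Call a random string *admissible* if its law is bounded by a constant, independent of $n$, times $p^{\otimes n}$ or the appropriate marginal. An approximation in $\mathbf w$, $\mathbf a$ or $\mathbf b$ that holds under the IID law holds for every admissible string.

In this appendix, $\alpha\in\mathcal W_1$ and $\beta\in\mathcal W_2$ denote letters, with class representatives $\alpha^\circ,\beta^\circ$. The string $\mathbf a[\alpha]$ is $\mathbf a$ with its $t$-th letter replaced by $\alpha$. Since $p$ has full support, $(\mathbf a[\alpha],\mathbf b[\beta])$ is admissible. As the alphabets are finite, approximations proved for all fixed letters also hold for random letters.

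*Controlled isometries.* Let $\mathsf W$ dilate Tx 1's channel, and put $U'_{\mathbf a}=\langle\mathbf a|_{B_1^n}\mathsf W|\mathbf a\rangle_{A_1^n}$. In $\varpi^{\otimes n}$, the register $B_1^n$ agrees with the reference copy of $\mathbf a$. Hence $\mathbb E\|U'_{\mathbf a}s\|_2^2\to1$.

Let $U_{\mathbf a}$ be the isometry obtained by stacking $U'_{\mathbf a}$ on $(I-U_{\mathbf a}'^\dagger U'_{\mathbf a})^{1/2}$. Then

$$\big\|\mathsf W(|\mathbf a\rangle\otimes s)-|\mathbf a\rangle\otimes U_{\mathbf a}s\big\|^2=2\big(1-\|U'_{\mathbf a}s\|_2^2\big).$$

Doing the same for Tx 2 and using the triangle inequality proves (a).

*The environment depends only on the outcome.* The vector $\sum\sqrt{p(\mathbf w)}|\mathbf w\rangle|\zeta_{\mathbf w}\rangle|f(\mathbf w)\rangle$ purifies $\varpi^{\otimes n}$. By (a) and Uhlmann's theorem, there are operators $T_{\mathbf y}:C^n\to C^nK_1K_2$ with

$$\zeta_{\mathbf w}\otimes e_{\mathbf w}\approx T_{f(\mathbf w)}\zeta_{\mathbf w}.$$

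Apply Lemma 2 to

$$\mathcal S_1=\Big\{\sum_w\sqrt{p(w)}\,c_w|w\rangle|\zeta_w\rangle\Big\},\qquad\mathcal S_2=\Big\{\sum_w\sqrt{p(w)}\,|w\rangle T_{f(w)}|\zeta_w\rangle\Big\},$$

where $c_w\in\mathbb C$ and $T_y\in\mathcal L(C)$. Since $\rho_w$ is invertible, $T\zeta_w=c\zeta_w$ forces $T=cI$. The intersection therefore consists of the vectors whose $c_w$ depends only on $f(w)$. It follows that

$$e_{\mathbf w}\approx\hat e_{f(\mathbf w)},\qquad\hat e_{\mathbf y}=\mathbb E[e_{\mathbf w}\mid f(\mathbf w)=\mathbf y].\tag{15}$$

By (14), $U_{\mathbf a}sU_{\mathbf a}^\dagger=|e_{\mathbf w}^\dagger|\approx|\hat e_{f(\mathbf w)}^\dagger|$. In $L^2(p)$, the functions of $a$ and the functions of $f(w)$ intersect in the functions of $\ell_1(a)$. Lemma 2 now gives (b) for $U$. Using $V_{\mathbf b}^\dagger sV_{\mathbf b}=|e_{\mathbf w}|$ gives it for $V$.

*Transition operators.* Let $\mathbf a,\mathbf a'$ be admissible with $\ell_1(\mathbf a)=\ell_1(\mathbf a')$, and put $\Delta=U_{\mathbf a'}^\dagger U_{\mathbf a}$. By (b), $U_{\mathbf a}sU_{\mathbf a}^\dagger\approx U_{\mathbf a'}sU_{\mathbf a'}^\dagger$. Multiplying on the right by $U_{\mathbf a}$, and then on the left by $U_{\mathbf a'}^\dagger$, gives

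$$\Delta\in\mathcal A,\qquad U_{\mathbf a}s\approx U_{\mathbf a'}\Delta s.\tag{16}$$

For a third such string $\mathbf a''$, it follows that

$$U_{\mathbf a''}^\dagger U_{\mathbf a}\equiv(U_{\mathbf a''}^\dagger U_{\mathbf a'})(U_{\mathbf a'}^\dagger U_{\mathbf a}).\tag{17}$$

In particular, $\Delta^\dagger\Delta\equiv\Delta\Delta^\dagger\equiv I$. The same statements hold for the isometries $V_{\mathbf b}^\dagger$. By (15), admissible $\mathbf w,\mathbf w'$ with $f(\mathbf w)=f(\mathbf w')$ satisfy

$$U_{\mathbf a'}^\dagger U_{\mathbf a}\equiv V_{\mathbf b'}V_{\mathbf b}^\dagger.\tag{18}$$

If $A\in\mathcal A$ and $A^\dagger A\equiv AA^\dagger\equiv I$, then a unitary polar factor of $A$ lies in $\mathcal A$ and is $\equiv A$. This follows from $|x-1|\le|x^2-1|$ for $x\ge0$, applied to $|A|$ and $|A^\dagger|$. Define $Z$ to be a unitary polar factor of $U_{\bar{\mathbf a}}^\dagger U_{\mathbf a}V_{\mathbf b}V_{\bar{\mathbf b}}^\dagger$. Then (16) and its analogue for $V^\dagger$ give (c).

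*One representation per coordinate.* Suppose $f(\alpha,\beta)=f(\alpha',\beta')$. By (18),

$$U_{\mathbf a[\alpha']}^\dagger U_{\mathbf a[\alpha]}\,s\approx V_{\mathbf b[\beta']}V_{\mathbf b[\beta]}^\dagger\,s.$$

For fixed $t$, the left side is a function of $\mathbf a$ and the right side is a function of $\mathbf b$. In $L^2(p)$, only constants are functions both of $a$ and of $b$. Apply Lemma 2 for each $t$ and average. Both transition operators are then $\equiv$ their conditional expectations given $t$, which lie in $\mathcal A$ by Jensen's inequality.

By (17), the dependence on $t$ alone extends along chains to any two letters in one class. Taking polar factors, we obtain unitaries that depend only on $t$ and $n$ and satisfy

$$g_t(\mathsf u_\alpha)\equiv U_{\mathbf a[\alpha^\circ]}^\dagger U_{\mathbf a[\alpha]},\qquad g_t(\mathsf v_\beta)\equiv V_{\mathbf b[\beta]}V_{\mathbf b[\beta^\circ]}^\dagger.\tag{19}$$

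We take them to be $I$ at the representatives. They define $g_t$ on $\Gamma$, and (17)–(19) give (d).

*Commutation with the other coordinates.* Let $\mathbf w'$ be a conditionally independent copy of $\mathbf w$ given $f(\mathbf w)$. By (18),

$$U_{\mathbf a'[\alpha]}^\dagger U_{\mathbf a[\alpha]}\equiv V_{\mathbf b'[\beta]}V_{\mathbf b[\beta]}^\dagger\quad\text{for all }\alpha,\beta.$$

All these operators are therefore equivalent to a single $\Delta$. By (17) and (19),

$$\Delta\equiv g_t(\mathsf u_\alpha)^\dagger\Delta\,g_t(\mathsf u_\alpha),\qquad\Delta\equiv g_t(\mathsf v_\beta)\Delta\,g_t(\mathsf v_\beta)^\dagger.$$

Thus $\Delta$ commutes with each $g_t(\kappa)$ up to $\equiv$.

It remains to pass from $\mathbf w'$ to $\bar{\mathbf w}$. Fix $\alpha$ and $\kappa$, and put

$$\Theta_t(\mathbf a)=U_{\mathbf a[\alpha]}\,g_t(\kappa)\,s\,U_{\mathbf a[\alpha]}^\dagger.$$

By (16) and the commutation just proved, $\Theta_t(\mathbf a)\approx\Theta_t(\mathbf a')$. The mean conditional variance of $\Theta_t(\mathbf a)$ given $(t,f(\mathbf w))$ therefore vanishes. By Lemma 2, used as in the proof of (b), $\Theta_t(\mathbf a)$ is approximately a function of $(t,\ell_1(\mathbf a))$. Hence $\Theta_t(\mathbf a)\approx\Theta_t(\bar{\mathbf a})$.

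Multiply this relation on the left by $U_{\bar{\mathbf a}[\alpha]}^\dagger$ and on the right by $U_{\mathbf a[\alpha]}$. It shows that $U_{\bar{\mathbf a}[\alpha]}^\dagger U_{\mathbf a[\alpha]}$ commutes with $g_t(\kappa)$ up to $\equiv$. The same argument applies to $V^\dagger$. In particular, both

$$\Delta_1=U_{\bar{\mathbf a}}^\dagger U_{\mathbf a[\bar a_t]},\qquad\Delta_2=V_{\mathbf b[\bar b_t]}V_{\bar{\mathbf b}}^\dagger$$

have this property. Finally, (17) and (19) give

$$Z\equiv\Delta_1\,g_t(h(w_t,\bar w_t))\,\Delta_2,\qquad Z^\circ\equiv\Delta_1\Delta_2,$$

which proves (e). ∎
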